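\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\pf}{\noindent\underline{Proof:} }

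\title{Determination of Positive Definiteness through Shifted Solves in Condition-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized test for positive definiteness of a regular symmetric $N\times N$ matrix that is accessed through products and shifted linear solves. Let $n_j$ be the number of eigenvalues with absolute value in $[2^j,2^{j+1})$. For a fixed probability of failure, the test takes $\cO(H)$ solves, where $H=\sum_j\log(1+n_j)$. It needs no information on the spectrum, and each rejection comes with a direction of negative curvature.

The condition number $\kappa$ does not enter this bound. The value $H$ is never of larger order than the earlier bound $\log\kappa\cdot\log N$, and it can be smaller by an unbounded factor.

We also prove a lower bound for all adaptive randomized tests, including those with two-sided error. For every sequence $(n_j)$ with $J$ nonzero terms, it shows that the order $H$ is optimal up to an additive term $\cO(J\log(2+H))$.
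\end{abstract}

\subsubsection*{Brief Summary}
Algorithm~\ref{algo:main} is the test, Theorem~\ref{thm:upper} bounds its cost, and Theorem~\ref{thm:lower} is the lower bound.

\section{Introduction}
This paper studies how many shifted linear systems must be solved to decide whether a real symmetric matrix $\bA$ is positive definite. The question arises in optimization:
\begin{enumerate}
\item A Newton-type method has to know whether its Hessian needs a correction, and a direction of negative curvature lets it leave a saddle point.
\item In penalty and barrier methods, the eigenvalues of the Hessian often form a few groups that drift apart. The condition number $\kappa$ then grows without bound, although the spectrum keeps a simple shape.
\end{enumerate}

Two approaches avoid a Cholesky decomposition.

The first uses only products with $\bA$. The Lanczos method with a random start takes $\cO(\sqrt\kappa\log N)$ products \cite{KW}; see \cite{HMAS,NSW} for related tests. Lower bounds for adaptive algorithms in this model appear in \cite{SER,BHSW,Chewi,DEM}. They do not cover shifted solves.

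The second also uses solves. Neuenhofen \cite{Neu} combines shift-and-invert power iteration with bisection. The complexity stated there is $\cO(\log N\log^2\kappa\log\log(1+\kappa))$, and the iteration count of that paper in fact gives $\cO(\log\kappa\,(\log N+\log\log\kappa))$. Applying a classical Zolotarev or ADI filter \cite{Wach,GPTV} to a random vector gives $\cO(\log\kappa\log N)$. This is the best earlier bound we know for an unknown spectrum. Adaptive rules for the shifts are widely used \cite{DLZ,BKS,Kue}, but we know of no condition-free bound of the following kind for them.

\bigskip
Call an interval $[2^j,2^{j+1})$ an \emph{octave}. The logarithmic bounds above pay $\log N$ solves for each octave between the extreme absolute values of the eigenvalues. We pay $\cO(\log(1+n_j))$ solves for an octave with $n_j$ eigenvalues, and so nothing for an empty one. The total satisfies
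\begin{equation}\label{eq:compare}
H:=\sum_j\log(1+n_j)\;\le\;J\log\Big(1+\frac NJ\Big)\;\le\;N,
\qquad J\le\log_2\kappa+2,
\end{equation}
where $J$ counts the nonempty octaves. For example, let the spectrum consist of $m$ groups of bounded relative width and $r$ further eigenvalues, all at unknown and arbitrary positions. Then the cost is $\cO(m\log N+r)$, whatever $\kappa$ is.

The method rests on two observations. First, the norm of one filtered vector acts as a distance to the spectrum on the logarithmic axis. Each probe is therefore the last one in its search interval, or it can be charged to an occupied octave. This avoids even the $\log\log\kappa$ of a binary search. Second, a greedily chosen Cayley transform either exposes negative curvature or lowers a potential, initially of order $H$, by a fixed amount.

Several ingredients are borrowed. Excluding an interval by one function value is the principle of Lipschitz search \cite{Shu}. Products of Cayley transforms form the ADI iteration \cite{Wach}, and our greedy rule is a relative of the residual-minimizing shifts of \cite{BKS,Kue}. The lower bound follows Chewi et al.\ \cite{Chewi} in using a randomly rotated spectrum with large multiplicities, a reduction to block Krylov information, and a Gaussian approximation of Wishart matrices. We extend this scheme to adaptively chosen poles, and we bound what one pole can contribute to all octaves together.

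\bigskip
Section~2 collects two estimates. Section~3 develops the method, Section~4 proves the lower bound, and Section~5 concludes.

\section{Preliminaries}
\paragraph{Problem statement}
The input is a regular matrix $\bA=\bA\T\in\R^{N\times N}$. A \emph{query} is a product $\bA\bv$ or a solve $(\bA-\zeta\bI)^{-1}\bv$, with freely chosen $\bv\in\R^N$ and $\zeta\in\R$. A solve with a singular matrix only reports failure. Arithmetic is exact and the cost is the number of queries, as in \cite{Neu}. We must decide whether $\bA$ is positive definite, with probability of failure at most $\delta\in(0,1/2]$.

\paragraph{Notation}
We write $\log$ for the natural logarithm and $\|\cdot\|$ for the Euclidean norm. For $j\in\mathbb Z$ let $I_j:=[2^j,2^{j+1})$. An eigenvalue $\lambda$ belongs to octave $j$ if $|\lambda|\in I_j$. The numbers $n_j$ count with multiplicity, and $(n_j)$ is the \emph{profile} of $\bA$. Octave $j$ is \emph{occupied} if $n_j>0$. Besides $H$ and $J$ from \eqref{eq:compare} we use
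\[
H_\delta:=\sum_j\log(1+n_j/\delta^2)\le H+2J\log(1/\delta).
\]
Note that $J\le H/\log2$ and $J\le H_\delta/\log 5$.

For the analysis we fix an orthonormal eigenbasis of $\bA$. Sums over $\lambda$ run over this basis, and $y_\lambda$ is the corresponding coordinate of $\by$. The masses of $\by$ in octave $j$ are
\[
m_j(\by):=\sum_{|\lambda|\in I_j}y_\lambda^2,\qquad
m_j^+(\by):=\sum_{\lambda\in I_j}y_\lambda^2 .
\]

\subsection{A filter for one octave}
Draw $\tau$ uniformly from $[1,2)$ and define
\[
s_j:=\tau2^j,\qquad w_j(x):=\frac{s_jx}{(x+s_j)^2}.
\]
Almost surely all matrices $\bA+s_j\bI$ are regular, and we assume this from now on.

\begin{lem}[Decay]\label{lem:decay}
Let $|x|\in I_i$, $x\ne-s_j$ and $d=|i-j|$. Then $|w_j(x)|\ge\frac29\,2^{-d}$. If $d\ge2$, then also $|w_j(x)|\le8\cdot2^{-d}$.
\end{lem}
\pf The number $\rho=\min\{|x|/s_j,\,s_j/|x|\}$ lies between $2^{-d-1}$ and $2^{-d+1}$. We have $|w_j(x)|=\rho/(1\pm\rho)^2$, with the sign of $x$. The function $\rho/(1+\rho)^2$ increases on $(0,1]$, and its value at $2^{-d-1}$ is at least $\frac49\,2^{-d-1}$. For $d\ge2$ we have $\rho\le\frac12$, and so $\rho/(1-\rho)^2\le4\rho$. \qed

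\subsection{A check for negative curvature}
The filter is unbounded near $-s_j$. The next lemma says that negative eigenvalues cannot dominate a filtered vector without being noticed.

\begin{lem}[Curvature]\label{lem:curv}
For $\by\in\R^N$ put
\begin{equation}\label{eq:xzc}
\bx_j:=(\bA+s_j\bI)^{-1}\by,\quad \bz_j:=w_j(\bA)\by,\quad
c_j:=s_j\,\bx_j\T\bA\bx_j+s_j^{-1}\bz_j\T\bA\bz_j .
\end{equation}
If $c_j\ge0$, then
\[
\Pi_j:=\sum_{\lambda>0}w_j(\lambda)y_\lambda^2\;\ge\;\tfrac4{17}\,\|\bz_j\|^2 .
\]
\end{lem}
\pf Write $s=s_j$ and $w=w_j(\lambda)$, so that $c_j=\sum_\lambda(w+\lambda w^2/s)y_\lambda^2$. For $\lambda>0$ we have $\lambda w/s\le1$, and the coefficient is at most $2w$.

For $\lambda<0$ put $\rho=|\lambda|/s$. The coefficient is $-(|w|+\rho w^2)\le-w^2/2$. This is clear for $\rho\ge\frac12$, and for $\rho<\frac12$ it follows from $|w|=\rho/(1-\rho)^2\le2$.

Thus $c_j\ge0$ implies $\sum_{\lambda<0}w^2y_\lambda^2\le4\Pi_j$. Since $w\le\frac14$ for $\lambda>0$, we also have $\sum_{\lambda>0}w^2y_\lambda^2\le\Pi_j/4$. Add the two bounds. \qed

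\section{The Proposed Method}
\paragraph{Overview}
We draw one standard Gaussian vector $\bb\in\R^N$, independently of $\tau$, and put $\eta:=\frac29\delta$. Octave $i$ is called \emph{marked} if $m_i(\bb)\ge\delta^2$. There are two steps.
\begin{enumerate}
\item We compute a finite set $S\subset\mathbb Z$ that contains all marked octaves.
\item We apply Cayley transforms with shifts $s_j$, $j\in S$, to $\bb$. They shrink the components of positive eigenvalues and enlarge those of negative eigenvalues. We stop when all filtered vectors are small or negative curvature appears.
\end{enumerate}
The cost of both steps will be bounded in terms of
\[
\Phi:=\sum_i\log\big(1+m_i(\bb)/\delta^2\big).
\]

\subsection{Location of the Marked Octaves}
If octave $i$ is marked, then $\|\bA\bb\|\ge2^i\delta$ and $\|\bA^{-1}\bb\|\ge2^{-i-1}\delta$. Hence $i$ lies between
\begin{equation}\label{eq:range}
a_0:=\big\lfloor\log_2(\delta/\|\bA^{-1}\bb\|)\big\rfloor-1
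\quad\text{and}\quad
b_0:=\big\lceil\log_2(\|\bA\bb\|/\delta)\big\rceil .
\end{equation}
Algorithm~\ref{algo:locate} searches this range. Each probe takes two solves, because $w_j(x)=s_j/(x+s_j)-s_j^2/(x+s_j)^2$. The value $p$ is positive since $\bb\neq0$ almost surely.

\begin{algorithm}[ht]
\caption{Location of octaves}\label{algo:locate}
\begin{algorithmic}[1]
\Procedure{Locate}{$a,b$}
\State \textbf{if} $a>b$ \textbf{then return} $\emptyset$
\State $j:=\lfloor(a+b)/2\rfloor$, \quad $p:=\|w_j(\bA)\bb\|$
\State $r:=\max\{0,\lceil\log_2(\eta/p)\rceil-1\}$
\State $S:=\{j\}$ if $p\ge\eta$, and $S:=\emptyset$ otherwise
\State \Return $S\,\cup\,$\textsc{Locate}$(a,j-r-1)\,\cup\,$\textsc{Locate}$(j+r+1,b)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lem}[Location]\label{lem:locate}
The call \textsc{Locate}$(a_0,b_0)$ returns a set that contains all marked octaves. It takes at most $6\Phi+68J+2$ solves.
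\end{lem}
\pf A probe removes the integer window $B=[j-r,j+r]$ from its search interval. If $p\ge\eta$, then $B=\{j\}$ and $j$ is returned. Otherwise $p<\eta2^{-r}$. By Lemma~\ref{lem:decay}, a marked octave in $B$ would force $p\ge\eta2^{-r}$. So no marked octave is lost.

Since $j-a\le b-j\le j-a+1$, either $B\subseteq[a,b]$ or $B\supseteq[a,b]$. Call the probe \emph{inner} in the first case. Only inner probes lead to further probes, at most two each. Hence, if there are $L$ inner probes, there are at most $2L+1$ probes. The windows of the inner probes are pairwise disjoint.

At most $3J$ of these windows contain an occupied octave or are adjacent to one. Consider any other inner window, and let $e_i\ge2$ be its distance from the occupied octave $i$. The definition of $r$ gives $p\ge\eta2^{-r-1}$, so Lemma~\ref{lem:decay} yields
\[
\eta^24^{-r-1}\le p^2\le64\sum_im_i(\bb)\,4^{-r-e_i}.
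\]
The radius $r$ cancels. With $X_i=m_i(\bb)/\delta^2$ we obtain
\[
1\le\sum_{i\text{ occupied}}\min\{1,\;5184\,X_i4^{-e_i}\}.
\]
Sum this over the windows. For given $i$ and $e$, at most two of them have distance $e$ from $i$. Moreover,
\[
\sum_{e\ge2}\min\{1,\;5184\,X4^{-e}\}\le\log_4\big(5184(1+X)\big)+\tfrac13\le\log_4(1+X)+7 .
\]
Therefore $L\le17J+\Phi/\log2$. The number of solves is at most $4L+2$. \qed

\subsection{Greedy Cayley Iteration}
Start with $\by=\bb$, and form the quantities \eqref{eq:xzc} for all $j\in S$. The iteration stops if some $c_j$ is negative, or if $\|\bz_j\|<\eta$ for all $j\in S$. Otherwise it picks $l\in S$ with largest $\|\bz_l\|$ and performs the step
\begin{equation}\label{eq:step}
\by:=(\bA-s_l\bI)(\bA+s_l\bI)^{-1}\by=\by-2s_l\bx_l .
\end{equation}
This multiplies $y_\lambda^2$ by $1-4w_l(\lambda)$. The factor lies in $[0,1)$ for $\lambda>0$ and exceeds $1$ for $\lambda<0$.

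\begin{lem}[Termination]\label{lem:steps}
If $S$ contains all marked octaves, then the iteration stops after at most $44\Phi$ steps, whether or not $\bA$ is positive definite.
\end{lem}
\pf The potential $\Psi:=\sum_i\log(1+m_i^+(\by)/\delta^2)$ is nonnegative and initially at most $\Phi$. We show that each step lowers it by more than $1/44$.

Before the step, let $\mu:=\max\{\delta^2,\max_im_i^+(\by)\}$. We claim that $\|\bz_l\|^2\ge\frac4{81}\mu$. If $\mu=\delta^2$, this holds because the iteration has not stopped. Otherwise $\delta^2<\mu=m_i^+(\by)\le m_i(\bb)$ for some $i$. Then $i\in S$, and Lemma~\ref{lem:decay} gives $\|\bz_l\|^2\ge\|\bz_i\|^2\ge\frac4{81}\mu$.

As $c_l\ge0$, Lemma~\ref{lem:curv} gives $\Pi_l\ge\frac{16}{1377}\mu$. The step lowers each $m_i^+(\by)$ by some $\Delta_i\ge0$, and $\sum_i\Delta_i=4\Pi_l$. So $\Psi$ drops by at least
\[
\sum_i\frac{\Delta_i}{\delta^2+m_i^+(\by)}\ge\frac{4\Pi_l}{2\mu}\ge\frac{32}{1377}>\frac1{44}.
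\]
This proves the bound. \qed

\paragraph{One solve per step}
For $j\in S$ we store $\bx_j$ and $\bx_j':=(\bA+s_j\bI)^{-2}\by$. Their initial values were computed by \textsc{Locate}. They determine $\bz_j$ and $c_j$ without a query, since
\[
\bz_j=s_j\bx_j-s_j^2\bx_j',\qquad \bA\bx_j=\by-s_j\bx_j,\qquad \bA\bz_j=s_j(\bA\bx_j-\bz_j).
\]
The step \eqref{eq:step} changes them to
\begin{equation}\label{eq:update}
\bx_j-2s_l\bv_j\quad\text{and}\quad\bx_j'-2s_l\bv_j',
\end{equation}
where $\bv_j=(\bA+s_j\bI)^{-1}\bx_l$ and $\bv_j'=(\bA+s_j\bI)^{-2}\bx_l$. For $j\ne l$ the resolvent identity gives
\[
\bv_j=\frac{\bx_l-\bx_j}{s_j-s_l},\qquad \bv_j'=\frac{\bv_j-\bx_j'}{s_j-s_l}.
\]
Also $\bv_l=\bx_l'$. Only $\bv_l'=(\bA+s_l\bI)^{-1}\bx_l'$ needs a solve.

\subsection{Entire Method}
Algorithm~\ref{algo:main} joins the two steps.

\begin{algorithm}[ht]
\caption{Test for positive definiteness}\label{algo:main}
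\begin{algorithmic}[1]
\Procedure{Test}{$\bA,\delta$}
\State Draw $\tau$ and $\bb$, set $\eta:=\frac29\delta$, and compute $a_0,b_0$ from \eqref{eq:range}.
\State $S:=$ \textsc{Locate}$(a_0,b_0)$, \quad $\by:=\bb$
\Loop
\If{$c_j<0$ for some $j\in S$}
\State \Return ``no'' and a vector $\bv\in\{\bx_j,\bz_j\}$ with $\bv\T\bA\bv<0$
\EndIf
\State \textbf{if} $\|\bz_j\|<\eta$ for all $j\in S$ \textbf{then return} ``yes''
\State Pick $l\in S$ with largest $\|\bz_l\|$ and apply \eqref{eq:step} and \eqref{eq:update}.
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}[Condition-free test]\label{thm:upper}
Let $\bA$ be regular and symmetric, and let $\delta\in(0,1/2]$. Algorithm~\ref{algo:main} terminates almost surely and has these properties.
\begin{enumerate}
\item If $\bA$ is positive definite, it answers ``yes''.
\item Otherwise, with probability greater than $1-\delta$, it returns a vector $\bv$ with $\bv\T\bA\bv<0$.
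\item It uses one product and $Q$ solves, where
\[
\E\,Q\le100H_\delta,\qquad \Pr(Q>100H_\delta+50\theta)\le e^{-\theta}\quad\text{for all }\theta\ge0 .
\]
\end{enumerate}
In particular, the expected cost is $\cO(H+J\log(1/\delta))$, which is $\cO(H)$ for fixed $\delta$.
\end{thm}

\paragraph{Proof of correctness}
Termination follows from Lemmas~\ref{lem:locate} and~\ref{lem:steps}. If $c_j<0$, then one of its two summands is negative. So every ``no'' has a valid certificate, which proves the first claim.

Suppose that $\bA$ has an eigenvalue $\lambda<0$, in octave $j$. The coordinate $b_\lambda$ is standard normal, so $\Pr(|b_\lambda|<\delta)\le\sqrt{2/\pi}\,\delta<\delta$. If $|b_\lambda|\ge\delta$, then $j$ is marked and lies in $S$. No step decreases $|y_\lambda|$, so $\|\bz_j\|\ge\eta$ throughout, by Lemma~\ref{lem:decay}. The algorithm then cannot answer ``yes'', and so it answers ``no''.

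\paragraph{Number of solves}
Formula \eqref{eq:range} takes one product and one solve. With the two lemmas we get
\[
Q\le50\Phi+68J+3\le50\Phi+50H_\delta .
\]
The masses $m_i(\bb)$ are independent with means $n_i$. Hence $\E\,e^{\Phi}=\prod_i(1+n_i/\delta^2)=e^{H_\delta}$. Jensen's inequality gives $\E\,\Phi\le H_\delta$, and Markov's inequality gives $\Pr(\Phi>H_\delta+\theta)\le e^{-\theta}$. \qed

\medskip
Answering ``yes'' once the budget $100H_\delta+50\theta$ is exhausted gives a test with a fixed cost and one-sided error at most $\delta+e^{-\theta}$.

\section{Optimality of the Method}
\paragraph{Overview}
We now show that the costs of the well-filled octaves must add up, wherever these octaves lie. The algorithm may know the profile, may err on both sides, and need not produce a certificate.

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For any profile $(n_j)$ put
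\[
T:=\{j:\ n_j\ge(2+H)^C\},\qquad H^*:=\sum_{j\in T}\log(1+n_j).
\]
Suppose that an adaptive randomized algorithm makes at most $k$ queries and decides positive definiteness with probability at least $2/3$ for every symmetric matrix with this profile. Then
\[
k\;\ge\;cH^*\;\ge\;c\,\big(H-(C+1)J\log(2+H)\big).
\]
\end{thm}

The second inequality is immediate from the definition of $T$. The first is proved in three steps.
\begin{enumerate}
\item We reduce the algorithm to observations of rational functions on the spectrum.
\item We show that these functions are small on the negative axis in most octaves.
\item We conclude that one negative eigenvalue is hidden by the random fluctuations of the observations.
\end{enumerate}

\subsection{Construction of the Hard Matrices}
At least one query is always needed. So suppose that $1\le k<cH^*$, with $c\le1$, and let $M:=64k^4$. The numbers $k$, $M$ and $|T|$ are bounded by fixed powers of $2+H$. By choosing $C$ large, we can therefore make every $n_j$ with $j\in T$ exceed any fixed polynomial in them.

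For $j\in T$, split $I_j$ into $M$ equal intervals and call their midpoints \emph{nodes}. Give the nodes $x\in I_j$ integer multiplicities $\nu_x\ge n_j/(2M)$ with sum $n_j$. Let $\bD_0$ be the diagonal matrix with all these eigenvalues. For $j\in T$ and $t\in I_j$, let $\bD_{j,t}$ arise from $\bD_0$ by replacing one copy of the smallest node of $I_j$ with $-t$.

Let $\bU$ be a Haar-distributed orthogonal matrix. The positive definite input is $\bU\bD_0\bU\T$. The indefinite input is $\bU\bD_{j,t}\bU\T$, where
\begin{equation}\label{eq:prior}
j\in T\text{ has probability }\log(1+n_j)/H^*,\qquad t\text{ is uniform on }I_j .
\end{equation}
To obtain the prescribed profile, append to both inputs the same fixed positive diagonal block for the octaves outside $T$. A query to the direct sum can be answered with one query to its first block, so we ignore the appended block.

We will show that the answers of a deterministic algorithm on the two inputs have total variation distance less than $1/3$. Averaging over the random seed then rules out randomized algorithms too.

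We may assume that there are exactly $k$ queries. We may also assume that no shift is a node, since such a solve fails on both inputs. Denote the shifts by $\zeta_1,\dots,\zeta_k$, with $\zeta_i=\infty$ for a product. Define
\[
q_i(x):=\prod_{l\le i,\ \zeta_l\ne\infty}(x-\zeta_l),\qquad
\cR_i:=\{p/q_i^2:\ p\in\R[x],\ \deg p\le2i\}.
\]
These spaces increase with $i$. If a shift equals $-t$ on the indefinite input, we end the run with a special symbol and regard the inputs as distinguished.

\subsection{Reduction to Rational Moments}
The next lemma adapts the simulation idea of \cite{Chewi} to solves.

\begin{lem}[Simulation]\label{lem:sim}
Let $\bD$ be diagonal of size $N'\ge2k$, and let $\bG\in\R^{N'\times k}$ be standard Gaussian. The run of the algorithm on $\bU\bD\bU\T$ can be reproduced in distribution by a randomized simulator that does not know $\bD$. Once $\zeta_i$ is chosen, the simulator needs only the matrices $\bG\T f(\bD)\bG$ with $f\in\cR_i$.
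\end{lem}
\pf Query $i$ applies $\bU\T$, then $\varphi(\bD)$, then $\bU$, where $\varphi(x)$ is $1/(x-\zeta_i)$ or $x$. We reveal $\bU$ only as needed, keeping matrices $\bX,\bY$ with orthonormal columns and $\bU\bX=\bY$. By invariance of the Haar measure and induction, $\bU$ is conditionally uniform subject to this equation. Thus, for a unit vector $\by\perp\bY$ determined by the past, $\bU\T\by$ is a uniform unit vector orthogonal to $\bX$. The same holds with the two sides exchanged.

The simulator stores $\bY$ explicitly. After query $i$, it stores each column of $\bX$ only through the functions $F_l$ in a representation
\[
\sum_{l\le i}F_l(\bD)\bg_l,\qquad F_l\in\mathcal F_i:=\{p/q_i:\ \deg p\le i\},
\]
where $\bg_l$ is column $l$ of $\bG$. Products of two functions in $\mathcal F_i$ lie in $\cR_i$. So the simulator can compute inner products of vectors represented in this way.

Let $\bv$ be the vector of query $i$. If it has a nonzero component orthogonal to $\bY$, normalize that component and append it to $\bY$. In that case also append to $\bX$ the normalized component of $\bg_i$ orthogonal to $\bX$. This has the right law because $\bg_i$ has not been used before.

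Now $\bU\T\bv=\bX\bY\T\bv$ is represented by functions in $\mathcal F_{i-1}$. Hence $\bu:=\varphi(\bD)\bU\T\bv$ is represented by functions in $\mathcal F_i$. If $\bu$ has a nonzero component orthogonal to $\bX$, normalize it and append it to $\bX$, and append to $\bY$ a fresh uniform unit vector orthogonal to $\bY$. The answer to the query is $\bY\bX\T\bu$. All coefficients in these operations come from the available inner products. \qed

\medskip
The matrices $\bG\T f(\bD)\bG$ are combinations of Wishart matrices. Equip the symmetric $k\times k$ matrices with the Frobenius inner product. Let $\gamma_\nu$ be the Gaussian law on this space with mean $\nu\bI$ and covariance $2\nu$ times the identity. The following approximation is known \cite{JL,BDER}. We include a short derivation of the rate.

\begin{lem}[Wishart approximation]\label{lem:wishart}
For $\nu\ge4k+8$, the standard $k\times k$ Wishart laws with $\nu$ and with $\nu-1$ degrees of freedom are within total variation distance $\cO(\sqrt{k^3/\nu})$ of $\gamma_\nu$.
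\end{lem}
\pf Let $\bW$ have $\nu$ degrees of freedom, and put $a=\nu-k-1$. The gradient of its log-density is $\frac12(a\bW^{-1}-\bI)$. Its inverse moments are \cite{vR}
\[
\E\operatorname{tr}\bW^{-1}=\frac ka,\qquad
\E\operatorname{tr}\bW^{-2}=\frac{k(a+k)}{(a+1)a(a-2)}.
\]
So the Fisher information relative to $\gamma_\nu$ equals
\[
\E\Big\|\frac{a\bW^{-1}-\bI}2+\frac{\bW-\nu\bI}{2\nu}\Big\|_F^2
=\frac k4\Big(\frac{a(k+1)+2}{(a+1)(a-2)}-\frac{k+1}{\nu}\Big)=\cO\Big(\frac{k^3}{\nu^2}\Big).
\]
By the Gaussian logarithmic Sobolev inequality \cite{Gross}, the relative entropy is at most $\nu$ times this quantity. Pinsker's inequality gives the first claim. The same computation applies to $\nu-1$, and the relative entropy of $\gamma_{\nu-1}$ with respect to $\gamma_\nu$ is $\cO(k/\nu+k^2/\nu^2)$. This gives the second claim. \qed

\subsection{Growth of Rational Functions on the Negative Axis}
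Fix the shifts. For $f\in\cR_k$ and $t>0$ define
\[
\|f\|_*^2:=\sum_{x\text{ node}}2\nu_xf(x)^2,\qquad
K(t):=\sup\{f(-t)^2:\ f\in\cR_k,\ \|f\|_*\le1\},
\]
with $K(t)=\infty$ if $-t$ is a shift. The next lemma says that each query gains only a bounded amount, summed over all octaves.

\begin{lem}[Extrapolation]\label{lem:extra}
The expression $\|\cdot\|_*$ is a norm on $\cR_k$. There is a function $\Gamma$ with values in $[0,\infty]$, depending on the shifts, such that
\[
\sum_{j\in T}2^{-j}\int_{I_j}\Gamma(t)\,dt\le2880\,k
\]
and, for all $j\in T$ and $t\in I_j$,
\[
\log K(t)\le6+\Gamma(t)-\tfrac1{36}\log(n_j/M).
\]
\end{lem}
\pf Let $f=p/q_k^2$ with $\|f\|_*\le1$. At the nodes of $I_j$ we have $|f|\le\beta_j:=\sqrt{M/n_j}\le1$.

\emph{From nodes to intervals.} Divide the closure of $I_j$ into $8k^2$ closed cells of length $\ell=2^j/(8k^2)$. Call a cell good if its distance from every finite shift is at least $k\ell$. A shift spoils at most $2k+1$ cells. So the union $E_j$ of the good cells has length at least $2^j/2$.

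On a good cell, $|q_k|$ varies by a factor of at most $(1+1/k)^k\le e$. Markov's polynomial inequality gives $\max|p'|\le(8k^2/\ell)\max|p|$ on the cell. Every point of the cell is within $\ell/(16k^2)$ of one of its nodes. Hence $\max|p|$ is at most twice the maximum over these nodes. This shows that $\|\cdot\|_*$ is a norm, and that
\[
|f|\le2e^2\beta_j\le15\beta_j\quad\text{on }E_j .
\]

\emph{From intervals to the negative axis.} We use Green's functions and harmonic measure as in \cite[Chapter~4]{Ran}. The set $E=\bigcup_{j\in T}E_j$ is a finite union of closed intervals, and it does not depend on $f$. Let $\Omega$ be its complement in the Riemann sphere, with Green's function $\cG$.

The slit plane $\Omega_0=\mathbb C\setminus[0,\infty)$ is contained in $\Omega$. The map $z\mapsto\sqrt{-z}$ takes it to a half-plane. Thus, for $s,t>0$, its Green's function and its harmonic measure are
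\[
\cG_0(-t,-s)=\log\Big|\frac{\sqrt t+\sqrt s}{\sqrt t-\sqrt s}\Big|,\qquad
\omega_0(-t,dx)=\frac{\sqrt t\,dx}{\pi\sqrt x\,(x+t)}.
\]
For $t$ in the closure of $I_j$ this gives
\begin{equation}\label{eq:harm}
\omega_0(-t,E_j)\ge\frac1{8\sqrt2\,\pi}\ge\frac1{36}.
\end{equation}
The harmonic measure of $E_j$ in the larger domain $\Omega$ is at least as large.

The function $\log|f/15|-2\sum_{l\le k}\cG(\cdot,\zeta_l)$ is subharmonic in $\Omega$, because the Green's functions cancel all poles of $f$, including the one at infinity. Its boundary values are at most $0$ on $E$ and at most $\log\beta_j$ on $E_j$. By the two-constants theorem, its value at $-t$ is at most $\frac1{36}\log\beta_j$ for $t\in I_j$. This is the claimed bound on $K$, with
\[
\Gamma(t):=4\sum_{l\le k}\cG(-t,\zeta_l).
\]

\emph{Summation over the octaves.} It remains to show that
\[
V(z):=\sum_{j\in T}2^{-j}\int_{I_j}\cG(-t,z)\,dt\le720\quad\text{for all }z .
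\]
Define $V_0$ in the same way from $\cG_0$. Since $2^{-j}\le2/t$ on $I_j$, we have for $s>0$
\[
V_0(-s)\le2\int_0^\infty\cG_0(-t,-s)\,\frac{dt}t=2\pi^2 .
\]
The function $V$ is continuous on the sphere and vanishes on $E$. It is harmonic outside $E$ and the closures of the intervals $-I_j$. So it attains its maximum $\overline V$ at a point $-s$ with $s$ in the closure of some $I_j$, $j\in T$.

The difference $V-V_0$ is bounded and harmonic in $\Omega_0$, with boundary values $V$. These vanish on $E_j$ and are at most $\overline V$ elsewhere. By \eqref{eq:harm},
\[
\overline V=V(-s)\le2\pi^2+\tfrac{35}{36}\overline V .
\]
Thus $\overline V\le72\pi^2<720$. \qed

\subsection{Entire Proof of the Lower Bound}
By Lemma~\ref{lem:sim} it suffices to study the simulator. Group the rows of $\bG$ by eigenvalue. On the two inputs the simulator observes
\[
\sum_xf(x)\bW_x\qquad\text{and}\qquad\sum_xf(x)\bW_x+f(-t)\,\xi\xi\T ,
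\]
respectively. Here $\xi\in\R^k$ is standard Gaussian, the $\bW_x$ are Wishart matrices, and all are independent. The matrix $\bW_x$ has $\nu_x$ degrees of freedom, except that one node has $\nu_x-1$ on the second input.

Replace the $\bW_x$ by independent matrices $\bZ_x$ with laws $\gamma_{\nu_x}$. By Lemma~\ref{lem:wishart}, this changes each experiment in total variation by at most
\[
\cO\Big(|T|\,M\sqrt{k^3M/\min\nolimits_{j\in T}n_j}\Big)\le\frac1{100},
\]
provided $C$ is large.

\paragraph{The Gaussian experiments}
Fix $j$, $t$ and $\xi$. Let $P_0$ and $P_1$ be the laws of the simulator's entire record in the two Gaussian experiments. As the spaces $\cR_i$ grow, extend a basis $f_1,f_2,\dots$ that is orthonormal for $\|\cdot\|_*$. The observations are equivalent to the successive matrices
\[
\sum_xf_a(x)(\bZ_x-\nu_x\bI),\qquad a=1,\dots,2k+1,
\]
with $f_a(-t)\,\xi\xi\T$ added under $P_1$.

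The function $f_a$ is determined by the earlier record and is orthogonal to the earlier functions. So, conditionally on that record, the displayed sum is standard Gaussian. The two experiments differ only in the conditional means. The squared norms of these differences sum to
\[
\|\xi\|^4\sum_af_a(-t)^2=\|\xi\|^4K(t).
\]
Let $\mathcal B$ be the event that this sum exceeds $1/100$. It includes the event that $-t$ is used as a shift.

Define $P'$ like $P_1$, except that it continues as $P_0$ as soon as the partial sum would exceed $1/100$ or the shift $-t$ is chosen. By the chain rule, the relative entropy of $P_0$ with respect to $P'$ is at most $1/200$. By Pinsker's inequality their total variation distance is at most $1/20$. Since $P'$ and $P_1$ agree outside $\mathcal B$,
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P_0,P_1)\le P_0(\mathcal B)+\tfrac1{20}.
\end{equation}

\paragraph{Averaging over the negative eigenvalue}
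Under $P_0$ the shifts are independent of $(j,t,\xi)$. For any fixed shifts, \eqref{eq:prior}, Markov's inequality and Lemma~\ref{lem:extra} give
\[
\Pr\Big(\Gamma(t)>\frac{\log(1+n_j)}{100}\Big)
\le\frac{100}{H^*}\sum_{i\in T}2^{-i}\int_{I_i}\Gamma(s)\,ds
\le\frac{288000\,k}{H^*}\le\frac1{100},
\]
provided $c$ is small. Also $\Pr(\|\xi\|^2>100k)\le1/100$. Outside these two events,
\[
\|\xi\|^4K(t)\le e^6(100k)^2\,(1+n_j)^{1/100}\,(M/n_j)^{1/36}\le\tfrac1{100},
\]
provided $C$ is large. So the average of $P_0(\mathcal B)$ is at most $2/100$.

Average \eqref{eq:tv} and add the two errors of the Gaussian approximation. The distance between the two original experiments is at most $9/100<1/3$. This contradicts the assumed success probability and proves Theorem~\ref{thm:lower}. \qed

\begin{cor}[Matching bounds]\label{cor:match}
Fix a probability of failure $\delta\in(0,1/3]$. There is an absolute constant $c'>0$ such that the optimal number of queries is
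\begin{enumerate}
\item $\Theta(H)$ for every profile with $H\ge2(C+1)J\log(2+H)$;
\item $\Theta(J\log N)$ for the matrices whose eigenvalues belong to any given set of $J\le N^{c'}$ octaves, when $N$ is large;
\item $\Theta(\log\kappa\log N)$ for the matrices with condition number at most $\kappa$, when $2\le\kappa\le2^{N^{c'}}$ and $N$ is large.
\end{enumerate}
\end{cor}
\pf The upper bounds follow from \eqref{eq:compare}, Theorem~\ref{thm:upper} and the remark after its proof. The first lower bound is Theorem~\ref{thm:lower}. For the second, spread the eigenvalues as evenly as possible. Then $n_j\ge\lfloor N/J\rfloor\ge(2+J\log(1+N))^C$ in each given octave, if $c'$ is small and $N$ is large. Hence $H^*=H=\Omega(J\log N)$. For the third, use $J=\lfloor\log_2\kappa\rfloor$ consecutive octaves. \qed

\section{Conclusions}
Positive definiteness can be decided with one product and an expected number of at most
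\[
100\sum_j\log(1+n_j/\delta^2)
\]
shifted solves, without prior knowledge of the spectrum. The distances between the occupied octaves play no role. For fixed $\delta$ and the classes in Corollary~\ref{cor:match}, no algorithm does better by more than a constant factor, even if it is told the profile.

\paragraph{Promising Directions and Open Questions}
Our lower bound does not count octaves with fewer than $(2+H)^C$ eigenvalues. In particular, we have not shown that $\Omega(N)$ queries are needed when each eigenvalue has its own octave. The optimal dependence on very small $\delta$ also remains open.

The constants have not been tuned, and the count in \cite{Neu} is numerically smaller when all octaves are well filled. Besides its solves, the method uses $\cO(Q^2)$ vector operations. The analysis assumes exact arithmetic. A practical version would need a study of the updates \eqref{eq:update} under rounding and inexact solves.

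\end{document}
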